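# Maximum Entropy and Minimum Description Length on a Countable Alphabet: A Counterexample and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—On a finite alphabet, Feder derived the Maximum Entropy (ME) distribution of a set $F$ as a limit of Minimum Description Length (MDL) estimates, and he claimed that the result extends to countable alphabets. It is shown that the claim fails for nonconvex $F$. It fails even for *regular* sets: compact sets, with finitely many histograms of each length, on which the entropy is continuous and has a unique maximum approached by histograms. In one example ME gives a fair die and MDL gives Zipf's law. For regular sets the entropy lost is at most $e/(e-1)$ times the minimax average redundancy per letter, apart from a vanishing approximation term, and this constant is the best possible. We also determine which moment bounds, and which growth rates of the alphabet, make the theorem true for all regular sets. The alphabet may grow polynomially with the sample size, and no faster.

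## I. INTRODUCTION

### A. Maximum Entropy and Minimum Description Length

The ME and MDL methods give two ways of choosing one distribution when all that is known is a set $F$ of admissible distributions. We describe them for the alphabet $\{1,2,\dots\}$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

*Maximum Entropy:* Choose the $p^*\in F$ that maximizes $H(p)=-\sum_i p_i\log p_i$. We write $H^*=H(p^*)$.

*Minimum Description Length:* Let $f(x)$ be the vector of letter frequencies of a sequence $x$. If $x$ has length $N$, we call $f(x)$ an $N$-histogram. Let
$$S_N=\{x=x_1\cdots x_N: f(x)\in F\}.$$
Choose the $p$ that minimizes the total code length $-\sum_{x\in S_N}\log p^N(x)$. When $S_N$ is finite and nonempty, the minimizer is
$$\hat p_N=\frac1{|S_N|}\sum_{x\in S_N}f(x).$$

Feder's theorem [1] states that on a finite alphabet $\hat p_N\to p^*$ whenever the maximum is unique. The set $F$ need not be convex. The theorem is followed by the claim, without proof, that it extends to countably infinite alphabets.

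To exclude trivial objections to this claim, we call $F$ *regular* if the following conditions hold.

1. $F$ is compact in $\ell_1$, and $H$ is finite and continuous on $F$.
2. $H$ has a unique maximizer $p^*$ in $F$.
3. Every $S_N$ is finite, and for all large $N$ there are $N$-histograms $f_N\in F$ with $f_N\to p^*$.

An approximation condition such as the last is needed on finite alphabets too.

### B. Countable Alphabets

For convex sets the claim is covered by the ideas of Topsøe [2] and Csiszár [3]. For linear constraints there are refinements that allow large or infinite alphabets [4], [5].

The familiar anomalies on infinite alphabets come from the discontinuity of entropy [6] and from condensation, in which a few observations absorb a fixed share of a constrained sum [7], [8]. Our example uses the condensation mechanism. Under linear constraints, however, that mechanism is associated with the nonexistence of an ME distribution, and it never produces more than $\exp(N\sup_F H)$ sequences. In our example the ME distribution exists, the entropy is continuous, and $|S_N|$ exceeds $e^{NH^*}$ exponentially.

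The size of the failure is governed by the cost of describing the distribution. On $m$ letters this cost is about $(m/2)\log N$, and it is dropped in [1]. For a general set $G$ it can be measured by the minimax average redundancy [9],
$$C_n(G)=\inf_Q\sup_{p\in G}D(p^n\|Q),$$
where $Q$ ranges over distributions on sequences of length $n$. It can also be measured by
$$R_N(G)=\log\sum_{x:\,f(x)\in G}e^{-NH(f(x))}.$$
This is Shtarkov's sum [10], restricted as in Rissanen [11] to the sequences whose maximum likelihood estimate lies in $G$. For smooth finite-dimensional models the two measures agree to first order. On countable alphabets, average and worst-case redundancies can behave very differently [12], and $C_n/n$ may have a positive limit [13].

Our results are as follows.

- Theorem 1 gives the counterexample.
- Theorem 2 proves $R_N(G)\le\frac e{e-1}C_N(G)$ for every $G$ and every $N$.
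- Theorem 3 deduces Feder's conclusion for every regular set with $C_n=o(n)$, and gives an error bound whose constant is optimal.
- Theorems 4 and 5 and the corollary between them give necessary and sufficient conditions for three families of regular sets.

## II. THE GAP BETWEEN MAXIMUM ENTROPY AND MINIMUM DESCRIPTION LENGTH

We write $h$ for the binary entropy function, $\delta_i$ for the point mass at $i$, and $\Delta_m$ for the set of distributions on $\{1,\dots,m\}$. Let $T(f)$ be the set of sequences with $N$-histogram $f$. If $f$ has at most $s$ atoms, the standard bounds [14] are
$$(N+1)^{-s}e^{NH(f)}\le |T(f)|\le e^{NH(f)}.\tag{1}$$

### A. A Die with Unknown Faces

We begin with an example. The six faces of a possibly loaded die carry unknown positive integers. All we know is that the geometric mean of the outcome is at most that of an ordinary fair die. The ME choice is the ordinary fair die. We will show that the MDL choice tends to
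$$\tfrac1{137}(60,30,20,15,12,0,0,\dots),$$
which is Zipf's law on five letters.

*Theorem 1:* Let $k\ge3$ and $Z=\sum_{i<k}1/i$, and suppose that
$$\log(k/Z)<c\le(\log k!)/k.\tag{2}$$
Let $F$ consist of the distributions with at most $k$ atoms that satisfy $\sum_i p_i\log i\le c$. Then $F$ is regular, and $p^*$ has support $\{1,\dots,k\}$. Nevertheless $\hat p_N\to q$, where $q_i=1/(iZ)$ for $i<k$ and $q_i=0$ for $i\ge k$.

*Proof:* The moment bound makes $F$ tight, and both constraints are preserved under limits, so $F$ is compact. Entropy is continuous on the distributions with at most $k$ atoms.

On the convex set $F\cap\Delta_k$ the entropy has a unique maximizer. It has full support because $c>0$. Suppose a maximizer over $F$ used a letter greater than $k$. Moving its atoms, in order, to $1,2,\dots$ would give a maximizer in $\Delta_k$ with $\sum p_i\log i<c$. With the constraint inactive this distribution would be uniform, contrary to (2). Thus $p^*$ is unique.

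Round down the counts $Np_2^*,\dots,Np_k^*$ and give the surplus to letter 1. This produces the histograms $f_N$. Finally, let $\pi(x)$ be the product of the letters of $x$. Every $x\in S_N$ has $\pi(x)\le e^{cN}$, so $S_N$ is finite.

To bound $|S_N|$ from below, take any $y\in\{1,\dots,k-1\}^{N-1}$ and append any letter $z\le e^{cN}/\pi(y)$. This gives
$$|S_N|\ge\sum_y\left\lfloor\frac{e^{cN}}{\pi(y)}\right\rfloor\ge e^{cN}Z^{N-1}-(k-1)^{N-1}.\tag{3}$$
By (2), $e^cZ>k$. It therefore suffices to show, for each $\epsilon\in(0,1)$, that only $o((e^cZ)^N)$ members of $S_N$ have $\|f(x)-q\|\ge\epsilon$.

Put $Z'=Z-\frac1{k-1}+\frac1k\ge1$ and $\eta=\min\{\epsilon^2/8,\log(Z/Z')\}$. If $p$ has at most $k-1$ atoms and $\|p-q\|\ge\epsilon/2$, then
$$H(p)-\sum_ip_i\log i\le\log Z-\eta.\tag{4}$$
Indeed, for $p\in\Delta_{k-1}$ the left side equals $\log Z-D(p\|q)$, and Pinsker's inequality applies. For any other $p$, Jensen's inequality bounds it by $\log\sum_{i:p_i>0}1/i\le\log Z'$.

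Choose $M\ge k$ so large that $\gamma=c/\log M$ satisfies
$$\gamma\le\epsilon/4,\qquad h(\gamma)+\gamma\log k\le\eta/2.$$
Call a letter large if it exceeds $M$. A sequence in $S_N$ has large letters in $r\le\gamma N$ positions. Those with $r=0$ number at most $\binom Mk k^N$, which is negligible.

Now let $r\ge1$ and $\|f(x)-q\|\ge\epsilon$. Deleting the large letters leaves a sequence $y$ with at most $k-1$ distinct letters and with $\|f(y)-q\|\ge\epsilon/2$. By (1) and (4), the sum over all such $y$ of length $N-r$ satisfies
$$\sum_y\frac1{\pi(y)}\le(N+1)^M(Ze^{-\eta})^{N-r}\le(N+1)^M(Ze^{-\eta})^N.$$

Given $y$, the sequence $x$ is determined by two further items. The first is the list of its distinct large letters, padded with 1's to a $k$-tuple. Its product is at most $e^{cN}/\pi(y)$. The second is the set of $r$ deleted positions, each marked with an index into this list.

For $t\ge1$, at most $t(1+\log t)^{k-1}$ positive integer $k$-tuples have product at most $t$, as one sees by summing over the first $k-1$ entries. Also $\sum_{r\le\gamma N}\binom Nrk^r\le e^{\eta N/2}$. The number of sequences under consideration is thus at most
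$$(1+cN)^{k-1}(N+1)^M(e^cZ)^Ne^{-\eta N/2},$$
which is negligible compared with (3). Q.E.D.

The interval (2) is nonempty for $k=6$, since $360/137<720^{1/6}$. It is also nonempty for every $k\ge10$, since then $Z>e$ and $(k!)^{1/k}>k/e$. At its right endpoint $p^*$ is uniform. As $k\to\infty$, the first $k/\log k$ letters carry almost all the mass of $q$, so the two answers become almost mutually singular.

### B. The Loss of Entropy

Let $F$ be regular and let $X$ be uniform on $S_N$. Define the *loss* and the approximation term by
$$\Lambda_N=H^*-E\,H(f(X)),\qquad \varepsilon_N=\max\Big\{0,\;H^*-\frac1N\log|S_N|\Big\}.$$
Let $\nu_N(K)$ be the number of $N$-histograms in a set $K$.

*Lemma:*

(a) Let $K$ be compact, with $H$ finite and continuous on $K$. Uniformly over the $N$-histograms $f\in K$, the number of atoms is $o(N/\log N)$, and $\log|T(f)|=NH(f)-o(N)$.

(b) For regular $F$ we have $\varepsilon_N\to0$. Every limit point $q$ of $\hat p_N$ satisfies $H(q)\ge H^*-\limsup\Lambda_N$. If $\Lambda_N\to0$, then $\hat p_N\to p^*$.

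(c) For regular $F$ we have $\Lambda_N\le\varepsilon_N+N^{-1}\log\nu_N(F)$.

*Proof:* (a) By Dini's theorem,
$$\tau_M=\sup_{p\in K}\sum_{i>M}-p_i\log p_i\to0.$$
At most two atoms of $f$ exceed $1/e$. For $N\ge3$, every other atom contributes at least $(\log N)/N$ to the entropy. So $f$ has at most $M+2+\tau_MN/\log N$ atoms, for every $M$. Now apply (1).

(b) Applying (a) to $f_N$ gives $\varepsilon_N\to0$. By concavity,
$$\sum_{i\le M}-\hat p_{N,i}\log\hat p_{N,i}\ge H^*-\Lambda_N-\tau_M.$$
Passing to the limit in $N$ and then in $M$ gives the bound on $H(q)$. By compactness, $H^*-H$ is bounded away from zero on the part of $F$ outside any neighborhood of $p^*$. Hence $\Lambda_N\to0$ implies $f(X)\to p^*$ in probability, and so $\hat p_N=Ef(X)\to p^*$.

(c) By the chain rule and (1), $\log|S_N|\le\log\nu_N(F)+N\,E\,H(f(X))$. Q.E.D.

Part (c) is in essence the argument of [1]. For convex regular $F$ no counting is needed, as in [3]. In that case $\hat p_N\in F$ and $\log|S_N|\le NH(\hat p_N)$, so $\hat p_N\to p^*$.

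We now replace the count of histograms by the redundancy. The proof reveals randomly chosen coordinates one at a time. This device is related to Shearer's inequality [15] and to the conditioning arguments of [16], [17].

*Theorem 2:* For every set $G$ of distributions on a countable alphabet, and all $n,N\ge1$,
$$R_N(G)\le\frac{C_n(G)}{1-(1-1/N)^n}.\tag{5}$$
In particular $R_N(G)\le\frac e{e-1}C_N(G)$. For each $n$ and $N$ the constant in (5) is the best possible.

*Proof:* Let $X$ be any random sequence of length $N$ that takes finitely many values and has $f(X)\in G$. Put $\bar H=E\,H(f(X))$, the mean entropy of its histogram.

Let $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,N\}$, and independent of $X$. Put $Y_t=X_{J_t}$. Given $X$, the $Y_t$ are i.i.d. with distribution $f(X)$. Write $Y^t=(Y_1,\dots,Y_t)$ and define
$$u_t=H(X\mid Y^t)-N\bar H.$$
Conditioning on $J_{t+1}$ and using subadditivity, we get
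$$H(Y_{t+1}\mid Y^t)\ge\frac1N\sum_{j=1}^NH(X_j\mid Y^t)\ge\frac1NH(X\mid Y^t).$$
Also $H(Y_{t+1}\mid X,Y^t)=\bar H$. Therefore
$$u_t-u_{t+1}=I(X;Y_{t+1}\mid Y^t)\ge u_t/N,$$
and by induction $u_n\le(1-1/N)^nu_0$.

On the other hand, for every $Q$,
$$u_0-u_n=I(X;Y^n)\le E\,D(f(X)^n\|Q)\le\sup_{p\in G}D(p^n\|Q).$$
Combining the two estimates yields
$$H(X)-N\bar H\le\frac{C_n(G)}{1-(1-1/N)^n}.\tag{6}$$

Take any nonempty finite set of sequences with histograms in $G$, and give them probabilities proportional to $e^{-NH(f(x))}$. The left side of (6) is then the logarithm of the sum of these weights. The supremum over finite sets gives (5).

For sharpness, let $G$ consist of the $M$ histograms $(1-1/N)\delta_1+\delta_y/N$ with $2\le y\le M+1$. Then $R_N(G)\ge\log M-1$. Taking $Q$ to be the uniform mixture of these $M$ sources gives
$$C_n(G)\le\big(1-(1-1/N)^n\big)\log M.$$
Let $M\to\infty$. Q.E.D.

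The restriction to $f(x)\in G$ is essential. For the set of distributions with mean at most 2, the geometric code gives $C_N\le2N\log2$. The unrestricted Shtarkov sum is nevertheless infinite, since $\sup_{p\in G}p_i\ge1/i$.

Note also that $w^N(x)=e^{-NH(f(x))-ND(f(x)\|w)}$ for any source $w$. Theorem 2 therefore gives a finite-sample Sanov bound, with no convexity or topological assumption on $G$:
$$w^N\{x:f(x)\in G\}\le\exp\Big(-N\inf_{p\in G}D(p\|w)+\frac e{e-1}C_N(G)\Big),$$
whenever $C_N(G)$ is finite.

Let $\rho(F)=\inf_nC_n(F)/n$. This quantity is zero whenever $F$ has a universal code in the minimax average sense.

*Theorem 3:*

(a) For every regular $F$,
$$\Lambda_N\le\varepsilon_N+\frac e{e-1}\,\frac{C_N(F)}N,\qquad\limsup_{N\to\infty}\Lambda_N\le\rho(F).\tag{7}$$
In particular, $\rho(F)=0$ implies $\hat p_N\to p^*$.

(b) Let $r(N)$ satisfy $r(N)/\log N\to\infty$ and $r(N)/N\to0$. There is a regular $F$ with $\rho(F)=0$ and $\varepsilon_N=0$ for all $N$ such that, along a sequence of lengths $N\to\infty$,
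$$N\Lambda_N\sim r(N)\sim\frac e{e-1}C_N(F),\qquad\|\hat p_N-p^*\|\sim\sqrt{2r(N)/N}.$$

Thus the constant $e/(e-1)$ is needed even for a fixed set, and convergence can be arbitrarily slow.

*Proof:* (a) Apply (6) with $X$ uniform on $S_N$. This gives
$$\Lambda_N\le\varepsilon_N+\frac{C_n(F)}{N\big(1-(1-1/N)^n\big)}.$$
For the first bound take $n=N$. For the second, fix $n$ and let $N\to\infty$, so that the denominator tends to $n$.

(b) Choose primes $N_1<N_2<\cdots$, with $N_1$ sufficiently large. Put $M_j=\lceil e^{r(N_j)}\rceil$ and $\ell_j=\log(2^jM_j)$. Let the primes grow so fast that, for $j\ge2$,
$$j+\ell_1+\dots+\ell_{j-1}\le\log N_j,\qquad\ell_j/N_j\le1/N_{j-1}.\tag{8}$$
Take disjoint sets $B_j\subset\{3,4,\dots\}$ of sizes $M_j$.

Write $N=N_j$ and $M=M_j$. Since $2N\le M<2^N$, there is a least integer $k$ with $M\binom{N-1}k\ge2^N$, and $1\le k<N/2$. By minimality,
$$2^N\le M\binom{N-1}k\le N2^N.\tag{9}$$
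Let $G_j$ consist of the $M$ histograms with one letter from $B_j$, $k$ copies of letter 2, and $N-1-k$ copies of letter 1. Put
$$F=\Delta_2\cup\bigcup_jG_j.$$

Each $f\in G_j$ has $|T(f)|=N\binom{N-1}k$. By (1) and (9),
$$NH(f)=N\log2-r(N)+O(\log N).\tag{10}$$
Hence $H(f)<\log2$. Since $\log2-h(\frac12-s)\sim2s^2$ as $s\to0$, we also obtain
$$\tfrac12-k/N\sim\sqrt{r(N)/(2N)}.$$
So the finite sets $G_j$ converge to $p^*=(\frac12,\frac12)$, and $F$ is compact. Its members have at most three atoms, and $G_j$ contributes sequences only at lengths divisible by $N_j$. It follows that $F$ is regular. Since $S_N$ contains $\{1,2\}^N$, we have $\varepsilon_N=0$.

At length $N=N_j$, the set $\Delta_2$ contributes $2^N$ sequences and $G_j$ contributes at least $N2^N$. No other $G_i$ contributes. By (10), $N\Lambda_N=r(N)+O(\log N)$. The estimate for $k/N$ gives the stated value of $\|\hat p_N-p^*\|$.

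It remains to bound the redundancy. To encode a sequence of length $n$, first replace every letter greater than 2 by a star. Encode the resulting ternary sequence with the two-part code that states its histogram, at an excess cost of at most $2\log(n+1)$. Under any source in $F$ all stars stand for the same letter. If a star occurs, name that letter once, using length $\ell_i$ for a letter of $B_i$. These lengths satisfy Kraft's inequality. Thus
$$C_n(F)\le2\log(n+1)+\sup_i\big(1-(1-1/N_i)^n\big)\ell_i.$$

Take $n=N=N_j$. By (8), the terms with $i<j$ are at most $\log N$, and those with $i>j$ are at most $N\ell_i/N_i\le1$. The term $i=j$ equals $(1-1/e+o(1))r(N)$. Hence $C_N(F)\le(1-1/e+o(1))r(N)$, and $\rho(F)=0$. The reverse inequality follows from (a). Q.E.D.

### C. Exact Conditions

Suppose that $F$ is arbitrary on some finite part of the alphabet and otherwise lies in a known class $K$. The worst possible loss can then be found exactly.

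*Theorem 4:* Let $K$ be compact, with $H$ finite and continuous on $K$ and with every $\nu_N(K)$ finite. Put
$$\kappa(K)=\limsup_{N\to\infty}\frac1N\log\big(1+\nu_N(K)\big).$$
Consider all regular sets $F$ such that $F\subset K\cup\Delta_m$ for some $m$. The supremum of $\limsup_N\Lambda_N$ over these sets is $\kappa(K)$. Moreover, $\hat p_N\to p^*$ for all of them if and only if $\kappa(K)=0$.

*Proof:* Since $\nu_N(F)\le\nu_N(K)+(N+1)^m$, the upper bound and the sufficiency follow from the lemma.

For the converse, let $0<\beta<\beta'<\kappa(K)$. The value of $\kappa$ on a finite union is the largest of its values on the parts. By compactness there is therefore a point $q\in K$ such that $\kappa(K\cap U)=\kappa(K)$ for every neighborhood $U$ of $q$. Choose $N_1<N_2<\cdots$ so that the set $G_j$ of $N_j$-histograms in $K$ within distance $1/j$ of $q$ has at least $e^{\beta'N_j}$ members.

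Put $b=H(q)+\beta$. Take a finite set $A\ni1$ with $\log|A|\ge b$, and let $u_A$ be uniform on $A$. The entropy increases strictly along the segment from $\delta_1$ to $u_A$. Let $L$ be the part of this segment on which $H\le b$, and let $p^*$ be its endpoint of entropy $b$. The set $L$ contains at most $N+1$ histograms of length $N$, and suitable ones tend to $p^*$.

Choose $j_0$ so large that $H<b$ on every $G_j$ with $j\ge j_0$. Then
$$F=L\cup\{q\}\cup\bigcup_{j\ge j_0}G_j$$
is regular, with maximizer $p^*$.

At $N=N_j$, part (a) of the lemma shows that $G_j$ contributes at least $e^{N(H(q)+\beta'-o(1))}$ sequences. Outside any fixed neighborhood of $q$, the set $F$ has at most $N+O(1)$ histograms of length $N$. Each contributes at most $e^{Nb}$ sequences, so together they are negligible. Hence $\hat p_{N_j}\to q\ne p^*$ and $\Lambda_{N_j}\to\beta$. Q.E.D.

The same construction settles the case of a moment bound.

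*Corollary:* Let $g\ge0$ be a function on the alphabet with $g(1)=0$ and $g(i)\to\infty$. Let $c>0$, and put
$$\lambda_0=\inf\Big\{\lambda>0:\sum_ie^{-\lambda g(i)}<\infty\Big\}\in[0,\infty].$$
Over all regular subsets $F$ of $P=\{p:E_pg\le c\}$, the supremum of $\limsup_N\Lambda_N$ is $c\lambda_0$. Moreover, $\hat p_N\to p^*$ for all of them if and only if $\lambda_0=0$.

*Proof:* Given $\lambda>\lambda_0$, choose $M$ with $\sum_{i>M}e^{-\lambda g(i)}\le1$. Replace the letters greater than $M$ by stars and use the two-part code. Then name each starred letter $i$ with length $\lambda g(i)$. This gives
$$C_n(P)\le M\log(n+1)+n\lambda c.$$
So $\rho(P)\le c\lambda_0$, and (7) gives the upper bound and the sufficiency.

For the converse, let $0<\beta<c\lambda_0$ and $A_t=\{i:g(i)\le t\}$. The usual formula for the abscissa of convergence of a Dirichlet series gives $\lambda_0=\limsup_{t\to\infty}t^{-1}\log|A_t|$.

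Let $K$ consist of the distributions $(1-1/N)\delta_1+\delta_y/N$ with $N\ge2$ and $y\in A_{cN}$. Then $K\subset P$, the hypotheses of Theorem 4 hold, and $\kappa(K)\ge c\lambda_0$. The only accumulation point of $K$ is $\delta_1$. The preceding construction thus has $q=\delta_1$ and $b=\beta$.

We need only arrange that $L\subset P$. Choose $t\ge c$ with $(c/t)\log|A_t|>\beta$, and take $A=A_t$. The distribution $(1-c/t)\delta_1+(c/t)u_A$ lies in $P$, and by concavity its entropy exceeds $\beta$. The segment $L$ ends before this point, so $L\subset P$. Q.E.D.

For nondecreasing $g$, the condition $\lambda_0=0$ means that $g(i)/\log i\to\infty$. An analogous exponential-moment condition governs Sanov's theorem in the Wasserstein metric [18]. Since $\rho(P)\le c\lambda_0$, the corollary also shows that the coefficient 1 of $\rho(F)$ in (7) cannot be lowered.

Finally, one may try to repair the method by encoding only sequences over the first $m_N\ge2$ letters. Let $\tilde p_N$ be the average histogram of the members of $S_N$ that use only these letters. Counting all histograms on $m_N$ letters would require $m_N=o(N)$. The true threshold is much larger.

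*Theorem 5:* The following statements about a sequence $m_N\ge2$ are equivalent.

(a) $\log m_N=O(\log N)$.

(b) $\tilde p_N\to p^*$ for every regular $F$ whose approximating histograms $f_N$ can be chosen in $\Delta_{m_N}$.

*Proof:* Assume (a). By the lemma, the $N$-histograms of $F$ have at most $s_N=o(N/\log N)$ atoms. Listing the atoms and their counts shows that at most
$$\big(m_N(N+1)\big)^{s_N}=e^{o(N)}$$
of them lie in $\Delta_{m_N}$. The restricted set of sequences contains $T(f_N)$, so the proofs of parts (b) and (c) of the lemma apply to it unchanged. Hence $\tilde p_N\to p^*$.

If (a) fails, choose $N_1<N_2<\cdots$ with $\log m_{N_j}\ge j^2\log N_j$. Write $N=N_j$, $m=m_N$, and $k=\lceil N/(j\log N)\rceil$. Let $G_j$ consist of the $N$-histograms in which $k$ letters from $\{2,\dots,m\}$ occur once each and letter 1 fills the other positions.

These histograms tend to $\delta_1$, and their entropy is at most $h(k/N)+(k/N)\log N\to0$. For large $j_0$, the set $F=\Delta_2\cup\bigcup_{j\ge j_0}G_j$ is therefore regular. Its maximizer is $p^*=(\frac12,\frac12)$, which is approximated within $\Delta_2$.

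For large $j$, the set $G_j$ contributes at least
$$(m-k)^k\ge m^{k/2}\ge e^{jN/2}$$
sequences. The histograms outside any fixed neighborhood of $\delta_1$ contribute at most $(N+O(1))2^N$. Thus $\tilde p_{N_j}\to\delta_1$, and (b) fails. Q.E.D.

## III. CONCLUSION

On a countable alphabet, a large supply of different histograms can outweigh a deficit in entropy, and the MDL estimate then departs from the ME distribution. For regular sets the limiting loss is at most the redundancy per letter. ME thus remains a special case of MDL for every regular set that is convex or has a minimax universal code. The die of Theorem 1 shows that regularity alone is not enough.

The conditions of Section II-C are exact for families of constraint sets. They do not identify the limit of $\hat p_N$ for an individual set with positive redundancy. It would be useful to have a formula for that limit when the set is defined by finitely many polynomial inequalities. It would also be of interest to find the counterpart of Theorem 2 for Markov sources.

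## REFERENCES

[1] M. Feder, "Maximum entropy as a special case of the minimum description length criterion," *IEEE Trans. Inform. Theory*, vol. 32, 1986.

[2] F. Topsøe, "Information-theoretical optimization techniques," *Kybernetika*, vol. 15, 1979.

[3] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[4] P. Grünwald, "Entropy concentration and the empirical coding game," *Statistica Neerlandica*, vol. 62, 2008; arXiv:0809.1017.

[5] K. N. Oikonomou and P. D. Grünwald, "Explicit bounds for entropy concentration under linear constraints," *IEEE Trans. Inform. Theory*, vol. 62, 2016; arXiv:1107.6004.

[6] P. Harremoës and F. Topsøe, "Maximum entropy fundamentals," *Entropy*, vol. 3, 2001.

[7] S. Großkinsky, G. M. Schütz, and H. Spohn, "Condensation in the zero range process: Stationary and dynamical properties," *J. Statist. Phys.*, vol. 113, 2003.

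[8] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," *J. Topol. Anal.*, vol. 9, 2017.

[9] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. 19, 1973.

[10] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, 1987.

[11] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[12] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[13] M. Hosseini and N. Santhanam, "Tail redundancy and its characterization of compression of memoryless sources," *IEEE J. Sel. Areas Inform. Theory*, vol. 3, 2022.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 11.

[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

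[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

[18] R. Wang, X. Wang, and L. Wu, "Sanov's theorem in the Wasserstein distance: A necessary and sufficient condition," *Statist. Probab. Lett.*, vol. 80, 2010.
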